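# The Price of Lipschitz Stability: Optimal Rates for Convex Learning with Unbounded Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds with unbounded losses are available for algorithms that are Lipschitz functions of their training points. It has been open whether common algorithms have this property, and how much accuracy it costs. In this paper, we answer both questions for convex learning, without smoothness assumptions. The best worst-case excess risk of a $\gamma$-Lipschitz stable algorithm is of order

$$\min\Big\{1,\ \frac1{\sqrt n}+\min\Big\{\frac{\sqrt D}{\gamma n},\sqrt{\frac{M}{\gamma n}}\Big\}\Big\},$$

where $n$ is the sample size, $D$ is the parameter dimension, and $M$ bounds the Markov type 2 constant of the data space. In particular, for data in a Hilbert space, stochastic gradient descent with suitably chosen approximate subgradients is totally Lipschitz stable and attains the rate $1/\sqrt n$ in every dimension. For data in $\ell_p$ with $p<2$, some learnable problems cannot be learned by any Lipschitz stable algorithm. We also show that the support vector machine is not Lipschitz stable, and we find the best accuracy of a stable substitute. Our main tool is a characterization of the metric spaces on which proximal steps can be made Lipschitz in the data.

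## 1. Introduction

Algorithmic stability explains generalization through the sensitivity of a learning algorithm to its sample. For uniform stability (Bousquet & Elisseeff, 2002), the theory has two parts. The first shows that stable algorithms generalize. Following Feldman & Vondrák (2019) and Bousquet et al. (2020), the optimal high probability bound is now known (Nguyen-Cung & Nguyen, 2026; Dewasurendra, 2026). The second shows that accurate stable algorithms exist. Regularization gives one for every convex Lipschitz problem on a bounded domain, in any dimension (Shalev-Shwartz et al., 2010), and the stability of stochastic gradient descent (SGD) is well understood (Hardt et al., 2016; Bassily et al., 2020).

To treat unbounded losses, Kontorovich (2014) introduced totally Lipschitz stability, under which moving a data point changes the loss in proportion to the distance moved. He proved a generalization bound for spaces of finite subgaussian diameter. Maurer & Pontil (2021) extended it to subexponential diameters, and Li et al. (2024) obtained sharper bounds for subweibull diameters.

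However, the second part of this theory has been missing. Kontorovich (2014) singled out the stability of common algorithms, including the kernel support vector machine (SVM), as perhaps the most pressing open question. Li et al. (2024) conclude with the same question for SGD. If the gradient is Lipschitz in both the parameter and the data, one can compare two runs step by step, as in Hardt et al. (2016) and Zhu et al. (2023). For nonsmooth losses this fails, since a subgradient step is discontinuous in the data. Even an exact proximal step can fail to be Lipschitz. We therefore ask whether any accurate algorithm is Lipschitz stable.

The answer depends on the geometry of the data space, through the notion of Markov type that Ball (1992) introduced to study Lipschitz extension. We make three contributions. First, we characterize when approximate proximal steps can be chosen nonexpansive in the parameter and Lipschitz in the data. This yields a Lipschitz stable version of SGD. Second, we determine the optimal trade-off between stability and excess risk, up to universal constants. Third, we answer the SVM question and identify the spaces $\ell_p$ on which Lipschitz stable learning is always possible. Unlike uniform stability, Lipschitz stability is not available for every learnable convex problem.

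Section 2.1 fixes notation. Section 2.2 constructs the proximal steps, and Section 2.3 applies them to SGD. Section 2.4 gives the optimal rates. Sections 2.5 and 2.6 contain the two applications. The proofs are in the Appendix.

## 2. Main Results

### 2.1. Preliminaries

Let $(\mathcal Z,d)$ be a metric space, possibly unbounded. Distributions on $\mathcal Z$ are Borel and concentrated on a separable set. We write $\lesssim$ and $\asymp$ for inequality and equality up to universal constants.

**Definition 2.1.** A *convex problem* with constants $(B,G,L)$ consists of a set $\mathcal W$ and a loss $\ell:\mathcal W\times\mathcal Z\to\mathbb R_+$. The set $\mathcal W$ is a closed convex subset of a separable Hilbert space of dimension $D\le\infty$. It contains $0$, and its points have norm at most $B$. The loss is convex in $w$ and satisfies

$$|\ell(w,z)-\ell(w',z')|\le G\|w-w'\|+L\,d(z,z').$$

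The problem is *normalized* if $B=G=L=1$.

The loss may be unbounded. The excess risk

$$\mathcal E_\mu(w)=\max_{u\in\mathcal W}\mathbb E_{Z\sim\mu}[\ell(w,Z)-\ell(u,Z)]$$

is nevertheless finite for every $\mu$. We write $\mathcal E^\lambda_\mu$ for the excess risk of the regularized loss $\ell(w,z)+\frac\lambda2\|w\|^2$. An algorithm $\mathcal A$ maps a sample $S=(z_1,\dots,z_n)$ to $\mathcal A_S\in\mathcal W$, possibly at random.

**Definition 2.2.** Let $0<s\le1$. The algorithm $\mathcal A$ is *$(\gamma,s)$-Hölder stable* if, for all $S,S'\in\mathcal Z^n$ and $z\in\mathcal Z$,

$$|\mathbb E\,\ell(\mathcal A_S,z)-\mathbb E\,\ell(\mathcal A_{S'},z)|\le\gamma\sum_{i=1}^n d(z_i,z_i')^s,$$

where the expectations are over the randomness of $\mathcal A$. When $s=1$, we call it *$\gamma$-Lipschitz stable*.

The $\gamma$-totally Lipschitz stability of Kontorovich (2014) additionally requires the loss to be $\gamma$-Lipschitz in the test point. Thus our lower bounds apply to that notion. Conversely, a deterministic $\gamma$-Lipschitz stable algorithm is $\max\{\gamma,L\}$-totally Lipschitz stable. We keep the two constants separate because the test-point constant usually cannot decrease with $n$. For the absolute loss with real labels, for example, it is at least one.

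A *reversible walk* in $\mathcal Z$ is a process $Y_t=z_{X_t}$, where $(X_t)$ is a stationary reversible Markov chain on a finite set and the $z_x$ are points of $\mathcal Z$, not necessarily distinct. Given $\theta>0$, let $\tau$ be an independent geometric variable on $\{0,1,\dots\}$ with mean $\theta$.

**Definition 2.3.** For $1\le q\le2$, let $M_q(\mathcal Z)\in[0,\infty]$ be the least constant such that, for every reversible walk and every $\theta>0$,

$$\mathbb E\,d(Y_0,Y_\tau)\le M_q(\mathcal Z)\big(\theta\,\mathbb E\,d(Y_0,Y_1)^q\big)^{1/q}.$$

This is a first-moment version of the Markov type $q$ constant of Ball (1992), and it is at most that constant. Every metric space has $M_1\le1$, and Hilbert spaces have $M_2\le1$. The constant $M_2$ is also finite for $L_p$ with $2\le p<\infty$ and for trees (Naor et al., 2006), as well as for doubling spaces and planar graph metrics (Ding et al., 2013).

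### 2.2. Stable Proximal Steps

The exact proximal step from $v$ minimizes $\ell(w,z)+\|w-v\|^2/(2\eta)$ over $\mathcal W$. It is characterized by inequality (2) below with $\varepsilon=0$. Our first result determines how much regularity in $z$ can be gained by allowing $\varepsilon>0$.

**Theorem 2.4.** *Let $L,\varepsilon>0$, and let $c:\mathcal Z^2\to[0,\infty)$ be symmetric and zero on the diagonal. The following are equivalent.*

*1.) For every reversible walk and every $\theta>0$,*

$$L\,\mathbb E\,d(Y_0,Y_\tau)\le\varepsilon+\theta\,\mathbb E\,c(Y_0,Y_1).\tag{1}$$

*2.) For every convex problem on $\mathcal Z$ with data constant $L$ and every $\eta>0$, there is a map $P:\mathcal W\times\mathcal Z\to\mathcal W$ such that, for all $u,v,v'\in\mathcal W$ and $z,z'\in\mathcal Z$,*

$$\ell(P(v,z),z)-\ell(u,z)\le\frac1\eta\langle v-P(v,z),\,P(v,z)-u\rangle+\varepsilon,\tag{2}$$

$$\|P(v,z)-P(v',z')\|^2\le\|v-v'\|^2+4\eta\,c(z,z').\tag{3}$$

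*In particular, both statements hold with $c=(LMd)^2/(4\varepsilon)$ if $M_2(\mathcal Z)\le M<\infty$, and with $c=\varepsilon^{1-q}(LMd)^q$ if $M_q(\mathcal Z)\le M<\infty$.*

*Remark 2.5.* The proof borrows from Ball's extension theorem the idea of reading dual variables as a Markov chain and averaging with its resolvent. Here no values of the map are prescribed. Instead, each value must approximately solve a variational inequality. Moreover, the coefficient of $\|v-v'\|^2$ in (3) is exactly one, however large $M$ is. This allows the step to be iterated without amplifying earlier perturbations.

The proof of Theorem 2.4 is nonconstructive. For Hilbert data, the double envelope of Lasry & Lions (1986) gives a formula.

**Proposition 2.6.** *Let $\mathcal Z$ be a subset of a Hilbert space $E$, put $\rho=2\varepsilon/L^2$, and define*

$$\tilde\ell(w,z)=\inf_{y\in E}\ \sup_{z'\in\mathcal Z}\Big\{\ell(w,z')-\frac{\|y-z'\|^2}{2\rho}+\frac{\|y-z\|^2}{\rho}\Big\}.$$

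*Then $\tilde\ell$ is convex in $w$, and its exact proximal step satisfies (2) and (3) with $c=L^2d^2/(2\varepsilon)$.*

### 2.3. Lipschitz Stable Stochastic Gradient Descent

Let $P_\eta$ be a map from Theorem 2.4 with $\varepsilon=\eta G^2$. Given $m$ examples, compute

$$w_1=0,\qquad w_{t+1}=P_\eta(w_t,z_t),\qquad \bar w=\frac1m\sum_{t=1}^m w_t,\qquad \eta=\frac{B}{G\sqrt{3m}}.\tag{4}$$

For the regularized objective with $\lambda>0$, take $\eta_t=2/(\lambda(t+1))$ and compute instead

$$w_1=0,\qquad v_t=(1-\lambda\eta_t)w_t,\qquad w_{t+1}=P_{\eta_t}(v_t,z_t),\qquad \bar w=\sum_{t=1}^m\frac{2t\,v_t}{m(m+1)}.\tag{5}$$

In both cases, $\mathcal A_S$ is the average of $\bar w$ over all ordered $m$-tuples of distinct indices of $S$. The algorithm is therefore deterministic and symmetric.

**Theorem 2.7.** *Suppose $M_2(\mathcal Z)\le M$ with $1\le M<\infty$. Let $\gamma\ge LM/n$ and $m=\min\{n,\lfloor\gamma n/(LM)\rfloor\}$. With $c=(LMd)^2/(4\varepsilon)$, both algorithms are $\gamma$-Lipschitz stable. For every $\mu$ and $S\sim\mu^n$:*

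*1.) algorithm (4) satisfies $\mathbb E\,\mathcal E_\mu(\mathcal A_S)\le GB\sqrt{3/m}$, and with probability at least $1-\delta$,*

$$\mathcal E_\mu(\mathcal A_S)\le\frac{GB}{\sqrt m}\Big(\sqrt3+\sqrt{8\log(1/\delta)}\Big);$$

*2.) algorithm (5) satisfies $\mathbb E\,\mathcal E^\lambda_\mu(\mathcal A_S)\le 6G^2/(\lambda m)$.*

*If only $M_q(\mathcal Z)\le M$ is assumed, take $m=n$ and $c=\varepsilon^{1-q}(LMd)^q$. Then 1.) still holds, and algorithm (4) is $(\gamma,q/2)$-Hölder stable with $\gamma=2(GB/\sqrt{3n})^{1-q/2}(LM)^{q/2}$.*

*Remark 2.8.* Recursion (4) is SGD with approximate subgradients. We show in Appendix C that $w_{t+1}=w_t-\eta g_t$, where $\|g_t\|\le2G$ and

$$\ell(u,z_t)\ge\ell(w_t,z_t)+\langle g_t,u-w_t\rangle-\tfrac54\eta G^2\qquad\text{for all }u\in\mathcal W.\tag{6}$$

Some tolerance is necessary. For $\ell(w,z)=|w-z|$, an exact subgradient gives $w_2=\eta\,\mathrm{sign}(z_1)$, which is discontinuous.

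Taking $\gamma=LM$ gives an $LM$-totally Lipschitz stable algorithm with excess risk at most $GB\sqrt{3/n}$. This answers the question of Li et al. (2024) for convex losses. For Hilbert data the constant is $L$, the Lipschitz constant of the loss itself. No assumption is made on the dimension or on the tails of $\mu$.

### 2.4. Optimal Rates under Lipschitz Stability

On an arbitrary metric space, stability can be obtained at a cost that depends on $D$.

**Theorem 2.9.** *Let $D<\infty$ and $\gamma>0$. Every convex problem has a deterministic, symmetric, $\gamma$-Lipschitz stable algorithm such that, for every $\mu$,*

$$\mathbb E\,\mathcal E_\mu(\mathcal A_S)\le GB\Big(\frac2{\sqrt n}+\frac{L\sqrt D}{\gamma n}\Big).$$

To state the lower bounds, define

$$\mathfrak R_n(\gamma,D,\mathcal Z)=\sup_{(\mathcal W,\ell)}\ \inf_{\mathcal A}\ \sup_\mu\ \mathbb E\,\mathcal E_\mu(\mathcal A_S).$$

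The outer supremum is over normalized problems on $\mathcal Z$ of dimension $D$. The infimum is over all $\gamma$-Lipschitz stable algorithms, including randomized ones.

**Lemma 2.10.** *Let $\mathcal Z$ be a normed space and $k\le D$. Suppose $x_1,\dots,x_k\in\mathcal Z$ satisfy*

$$\max_i\|x_i\|\le\frac1K,\qquad\Big\|\sum_{i=1}^k t_ix_i\Big\|\ge\frac{\|t\|_1}{\sqrt k}\quad\text{for all }t\in\mathbb R^k.\tag{7}$$

*Then $\mathfrak R_n(\gamma,D,\mathcal Z)\ge1/(8\sqrt n)$ and*

$$\mathfrak R_n(\gamma,D,\mathcal Z)\ge\frac16\min\Big\{1,\ \frac{K\sqrt{D/k}}{\gamma n},\ \sqrt{\frac K{\gamma n}}\Big\}.$$

Together, these results give our main theorem.

**Theorem 2.11.** *For all $n\ge1$, $\gamma>0$, $D\in\mathbb N\cup\{\infty\}$ and $M\in[1,\infty]$,*

$$\sup_{\mathcal Z:\,M_2(\mathcal Z)\le M}\mathfrak R_n(\gamma,D,\mathcal Z)\ \asymp\ \min\Big\{1,\ \frac1{\sqrt n}+\min\Big\{\frac{\sqrt D}{\gamma n},\sqrt{\frac M{\gamma n}}\Big\}\Big\}.$$

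*Remark 2.12.* The rate $1/\sqrt n$ requires a stability constant of order $\min\{\sqrt{D/n},M\}$ for large $n$, and this order suffices. In high dimension, a constant $\gamma<M$ has the same effect as keeping only $\gamma n/M$ of the examples. By comparison, regularization attains the rate $1/\sqrt n$ with uniform stability $1/\sqrt n$ on every data space and in every dimension (Shalev-Shwartz et al., 2010).

*Remark 2.13.* Theorem 2.9 combines regularization with Gaussian smoothing of a conjugate function, as in Abernethy et al. (2014). Its factor $\sqrt D$ also appears in the Lipschitz constant of the Steiner point of a convex body (Przesławski & Yost, 1989). The proof of Lemma 2.10 combines Assouad's method with the cube obstruction of Enflo (1969). Trade-offs between Lipschitz continuity and accuracy have been studied for graph algorithms by Kumabe & Yoshida (2023).

For $M=\infty$, our rate has the form of the optimal rate under differential privacy (Bassily et al., 2019). Privacy forces a dependence on $D$ even for Euclidean data, whereas Lipschitz stability does not.

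### 2.5. Application to Support Vector Machines

Represent a labeled example by $z=y\phi(x)$, where $\phi$ is the feature map, and use the distance of the feature space. Let $\mathcal Z$ and $\mathcal W$ be the balls of radius $3$ and $2$ in $\ell_2$, and let $\ell(w,z)=(1-\langle w,z\rangle)_+$. The SVM minimizes $\frac1n\sum_i\ell(w,z_i)+\frac\lambda2\|w\|^2$.

**Theorem 2.14.** *In this setting:*

*1.) if $n$ is even and $0<\lambda\le1/3$, the SVM is not $\gamma$-Lipschitz stable for any finite $\gamma$, even for data in a plane;*

*2.) if $0\le\lambda\le1/3$ and $0<\gamma\le1$, then*

$$\inf_{\mathcal A}\sup_\mu\mathbb E\,\mathcal E^\lambda_\mu(\mathcal A_S)\asymp\min\Big\{1,\frac1{\sqrt{\gamma n}},\frac1{\lambda\gamma n}\Big\},$$

*where the infimum is over all $\gamma$-Lipschitz stable algorithms and $1/0=\infty$.*

*Remark 2.15.* The first part answers the SVM question of Kontorovich (2014) negatively. The second shows that modifying the algorithm cannot recover the order $\gamma=O(1/n)$ sought there. No algorithm with that stability is uniformly consistent, even for a fixed $\lambda>0$.

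The theorem also limits what diameter-based bounds can certify. The bounds of Kontorovich (2014), Maurer & Pontil (2021) and Li et al. (2024) are at least of order $\gamma\Delta$, where $\Delta$ is the relevant diameter. In our hard instances, $\Delta$ is of constant order. For $\lambda=0$, an excess risk guarantee obtained by adding such a bound to the optimization error is therefore at least of order $n^{-1/3}$ in the worst case, for every algorithm.

### 2.6. Application to Data in $\ell_p$

For the classical normed spaces, we obtain matching bounds on each individual space. Put

$$K_{p,N}=\begin{cases}N^{1/p-1/2},&1\le p\le2,\\ \min\{p,\log_2(2N)\}^{1/2},&2<p\le\infty.\end{cases}$$

**Theorem 2.16.** *For all $1\le p\le\infty$, all finite $N$, all $n\ge1$ and all $\gamma>0$,*

$$\mathfrak R_n(\gamma,\infty,\ell_p^N)\asymp\min\Big\{1,\ \frac1{\sqrt n}+\sqrt{\frac{K_{p,N}}{\gamma n}}\Big\}.$$

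*For normalized problems on the infinite-dimensional space $\ell_p$:*

*1.) if $2\le p<\infty$, every problem has a $4\sqrt{p-1}$-totally Lipschitz stable algorithm with expected excess risk at most $\sqrt{3/n}$;*

*2.) otherwise, put $s_p=p/2$ for $p<2$ and $s_\infty=1/2$. Every problem has a Hölder stable algorithm of exponent $s_p$ with the same risk bound. However, there is a single problem on which, for every $n$, every finite $\gamma$ and every $s\in(s_p,1]$, each $(\gamma,s)$-Hölder stable algorithm has*

$$\sup_\mu\mathbb E\,\mathcal E_\mu(\mathcal A_S)\ge\tfrac12.$$

Thus all convex problems on $\ell_p$ can be learned by Lipschitz stable algorithms if and only if $2\le p<\infty$.

## 3. Conclusions

We determined the statistical cost of Lipschitz stability in convex learning. On data spaces of Markov type 2, a version of SGD is totally Lipschitz stable and attains the optimal rate. On other spaces, Lipschitz stable learning can be impossible.

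Several questions remain. We proved that finite $M_2$ is necessary for our Lipschitz proximal steps, but not that it is necessary for learning on every individual space. We also do not know the sharp dependence on a finite $D$ for data in $\ell_p$ with $1<p<2$, or when the steps can be computed efficiently.

## A. Auxiliary Lemmas

**Lemma A.1** (a case of the minimax theorem; Sion, 1958). *Let $f_1,\dots,f_N$ be bounded, convex, lower semicontinuous functions on a compact convex subset of a topological vector space. Suppose every combination $\sum_j a_jf_j$ with all $a_j>0$ takes a nonpositive value. Then there is a point where all the $f_j$ are nonpositive.*

Strictly positive weights suffice because boundedness makes $\min\sum_j a_jf_j$ continuous in the weights.

**Lemma A.2** (Ball, 1992; Naor et al., 2006). *Every reversible walk in $\ell_p$ satisfies, for all $t\in\mathbb N$,*

$$\mathbb E\|Y_t-Y_0\|^p\le t\,\mathbb E\|Y_1-Y_0\|^p\qquad(1\le p\le2),$$

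$$\mathbb E\|Y_t-Y_0\|^2\le16(p-1)\,t\,\mathbb E\|Y_1-Y_0\|^2\qquad(2\le p<\infty).$$

Averaging over $t=\tau$ and applying Jensen's inequality gives $M_p(\ell_p)\le1$ in the first case and $M_2(\ell_p)\le4\sqrt{p-1}$ in the second.

**Lemma A.3** (a consequence of Lemma 7 in Bousquet & Elisseeff, 2002). *Suppose the loss is bounded and replacing one training example changes it by at most $\beta$ at every test point. Then the expected population risk exceeds the expected empirical risk by at most $\beta$.*

## B. Proofs of Section 2.2

We first record an identity used in both directions of Theorem 2.4. Let $V$ be a finite set, with a pair $(v_x,z_x)\in\mathcal W\times\mathcal Z$ for each $x\in V$. For $P\in\mathcal W^V$, define

$$h_{x,u}(P)=\eta\big(\ell(P_x,z_x)-\ell(u,z_x)-\varepsilon\big)+\langle P_x-v_x,P_x-u\rangle,$$

$$g_{xy}(P)=\|P_x-P_y\|^2-\|v_x-v_y\|^2-4\eta\,c(z_x,z_y).$$

Conditions (2) and (3) say that these functions are nonpositive. They are bounded, continuous and convex in $P$, hence weakly lower semicontinuous. Also, $h_{x,u}$ is concave in $u$.

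Let $A$ be a transition matrix on $V$ that is reversible with respect to $\pi$. Let $(X_t)$ be the stationary chain and $Y_t=z_{X_t}$. Put $Q=\theta(I-A)$ and $\langle f,f'\rangle_\pi=\sum_x\pi_x\langle f_x,f'_x\rangle$. Then $Q$ is self-adjoint, and

$$\langle f,Qf\rangle_\pi=\frac\theta2\sum_{x,y}\pi_xA_{xy}\|f_x-f_y\|^2\ge0,\qquad (I+Q)^{-1}=\sum_{t\ge0}\frac{\theta^tA^t}{(1+\theta)^{t+1}}=\mathbb E A^\tau.$$

Consequently, for every $u\in\mathcal W^V$,

$$\begin{aligned}&\sum_x\pi_xh_{x,u_x}(P)+\frac\theta4\sum_{x,y}\pi_xA_{xy}g_{xy}(P)\\&\qquad=\eta\Big(\sum_x\pi_x[\ell(P_x,z_x)-\ell(u_x,z_x)]-\varepsilon-\theta\,\mathbb E\,c(Y_0,Y_1)\Big)+\Gamma,\end{aligned}\tag{8}$$

where

$$\Gamma=\langle P-v,P-u\rangle_\pi+\tfrac12\langle P,QP\rangle_\pi-\tfrac12\langle v,Qv\rangle_\pi.$$

*Proof of Theorem 2.4.* Assume 1.). The set of all maps $\mathcal W\times\mathcal Z\to\mathcal W$ is compact in the product of the weak topologies. Each constraint defines a closed subset, so it suffices to satisfy finitely many constraints. We may take these to be $h_{x,u}\le0$ for $x\in V$ and $u\in U$, and $g_{xy}\le0$ for distinct $x,y\in V$, where $V\subset\mathcal W\times\mathcal Z$ and $U\subset\mathcal W$ are finite and nonempty.

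By Lemma A.1, it is enough to show, for all positive weights, that

$$\Lambda(P)=\sum_{x,u}b_{x,u}h_{x,u}(P)+\sum_{x\ne y}a_{xy}g_{xy}(P)$$

takes a nonpositive value. Since $g_{xy}=g_{yx}$, we may assume $a_{xy}=a_{yx}$. Rescale all weights so that the numbers $\pi_x=\sum_u b_{x,u}$ sum to one, and set $u_x=\sum_u b_{x,u}u/\pi_x\in\mathcal W$.

For large $\theta$, the off-diagonal entries $A_{xy}=4a_{xy}/(\theta\pi_x)$ have row sums at most one. Filling in the diagonal gives a transition matrix that is reversible with respect to $\pi$. By concavity in $u$, and because $g_{xx}=0$, the quantity $\Lambda(P)$ is at most the left side of (8).

Now choose $P=(I+Q)^{-1}u$, that is,

$$P_x=\mathbb E[u_{X_\tau}\mid X_0=x]\in\mathcal W.$$

Then $P-u=-QP$, and therefore

$$\Gamma=-\tfrac12\langle P-v,Q(P-v)\rangle_\pi\le0.$$

By convexity in $w$ and the Lipschitz condition in $z$,

$$\sum_x\pi_x\ell(P_x,z_x)\le\mathbb E\,\ell(u_{X_\tau},Y_0)\le\mathbb E\,\ell(u_{X_\tau},Y_\tau)+L\,\mathbb E\,d(Y_0,Y_\tau).$$

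Stationarity gives $\mathbb E\,\ell(u_{X_\tau},Y_\tau)=\sum_x\pi_x\ell(u_x,z_x)$. Hence (1) makes the right side of (8) nonpositive, which proves 2.).

Conversely, assume 2.), and fix a reversible walk with state space $V$ and a number $\theta>0$. Let $R$ be the diameter of $\{z_x:x\in V\}$, and consider

$$\mathcal W=\Big\{w\in\mathbb R_+^V:\sum_y w_y\le1\Big\},\qquad \ell(w,z)=L\sum_y w_y\min\{d(z,z_y),R\}.$$

This is a convex problem with data constant $L$ and some finite $G$. Let $u_x$ be the $x$-th basis vector, $v=(I+Q)^{-1}u$, and $P_x=P(v_x,z_x)$. Then

$$\ell(u_x,z_x)=0,\qquad\sum_x\pi_x\ell(v_x,z_x)=L\,\mathbb E\,d(Y_0,Y_\tau).$$

Since $v-u=-Qv$,

$$\Gamma=\|P-v\|_\pi^2+\tfrac12\langle P-v,Q(P-v)\rangle_\pi\ge\|P-v\|_\pi^2.$$

Moreover, the Lipschitz condition in $w$ gives

$$\eta\,\ell(P_x,z_x)+\|P_x-v_x\|^2\ge\eta\,\ell(v_x,z_x)-\eta^2G^2/4.$$

The left side of (8) is nonpositive by 2.). It follows that

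$$L\,\mathbb E\,d(Y_0,Y_\tau)\le\varepsilon+\theta\,\mathbb E\,c(Y_0,Y_1)+\eta G^2/4.$$

Letting $\eta\to0$ proves (1).

The two special cases follow from Definition 2.3 and the inequalities $x\le\varepsilon+x^2/(4\varepsilon)$ and $x\le\varepsilon+\varepsilon^{1-q}x^q$ for $x\ge0$. □

*Proof of Proposition 2.6.* The function

$$H(w,y)=\sup_{z'\in\mathcal Z}\Big\{\ell(w,z')+\frac{\langle y,z'\rangle}\rho-\frac{\|z'\|^2}{2\rho}\Big\}$$

is finite, lower semicontinuous and jointly convex on $\mathcal W\times E$. Expanding the squares gives

$$\tilde\ell(w,z)=\inf_y\Big\{H(w,y)+\frac{\|y-2z\|^2}{2\rho}\Big\}-\frac{\|z\|^2}\rho.$$

Thus $\tilde\ell$ is convex in $w$. Its proximal step $P(v,z)$ is the first component of the proximal point of $H$ at $(v,2z)$, for the Hilbert norm $(\|w\|^2/\eta+\|y\|^2/\rho)^{1/2}$. Proximal maps are nonexpansive, so

$$\|P(v,z)-P(v',z')\|^2\le\|v-v'\|^2+\frac{4\eta}\rho\|z-z'\|^2.$$

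This is (3).

In the definition of $\tilde\ell$, taking $z'=z$ shows that $\tilde\ell\ge\ell$. Taking $y=z$ shows that $\tilde\ell\le\ell+\rho L^2/2=\ell+\varepsilon$. The optimality condition for $P(v,z)$ is (2) for $\tilde\ell$ with zero error. The two bounds turn it into (2) for $\ell$. □

## C. Proofs of Section 2.3

*Proof of Theorem 2.7.* We begin with stability. Since $\varepsilon=\eta G^2$, we have $4\eta c=(LM/G)^2d^2$ for every step size. The shrinkage in (5) is nonexpansive and preserves $\mathcal W$. Iterating (3) therefore shows, for either recursion and any tuple $I$ of indices, that

$$\|\bar w_I(S)-\bar w_I(S')\|\le\frac{LM}G\Big(\sum_{i\in I}d(z_i,z_i')^2\Big)^{1/2}\le\frac{LM}G\sum_{i\in I}d(z_i,z_i').$$

Each index belongs to a fraction $m/n$ of the tuples. Averaging and multiplying by $G$ gives the stability constant $LMm/n\le\gamma$. In the Hölder case, $4\eta c=4G^{-2}\varepsilon^{2-q}(LMd)^q$ with $\varepsilon=GB/\sqrt{3n}$, and the same argument gives the stated constant.

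The risk bounds use only (2) and follow the usual analysis of implicit updates (Kulis & Bartlett, 2010). Let $w=P_\eta(v,z)$. We have

$$2\langle v-w,w-u\rangle=\|v-u\|^2-\|w-u\|^2-\|v-w\|^2,$$

$$\ell(v,z)-\ell(w,z)\le G\|v-w\|\le\frac{\eta G^2}2+\frac{\|v-w\|^2}{2\eta}.$$

Combining these with (2) yields

$$\ell(v,z)-\ell(u,z)\le\frac32\eta G^2+\frac{\|v-u\|^2-\|w-u\|^2}{2\eta}.\tag{9}$$

For 1.), let $u$ minimize the risk. Summing (9) along (4) gives

$$\frac1m\sum_{t=1}^m[\ell(w_t,Z_t)-\ell(u,Z_t)]\le\frac32\eta G^2+\frac{B^2}{2\eta m}=GB\sqrt{3/m}.$$

The variables $\xi_t=\mathcal E_\mu(w_t)-\ell(w_t,Z_t)+\ell(u,Z_t)$ are martingale differences. Conditionally on the past, each lies in an interval of length $4GB$. Let $\Xi$ be the average of $\frac1m\sum_t\xi_t$ over all tuples. By convexity,

$$\mathcal E_\mu(\mathcal A_S)\le GB\sqrt{3/m}+\Xi,\qquad\mathbb E\,\Xi=0.$$

Hoeffding's lemma and Jensen's inequality give $\mathbb E e^{a\Xi}\le e^{2a^2G^2B^2/m}$ for all $a>0$. Chernoff's bound completes the proof of 1.).

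For 2.), we use the weights of Lacoste-Julien et al. (2012). Put $\beta_t=\lambda\eta_t=2/(t+1)$. Then

$$\begin{aligned}\|v_t-u\|^2&=(1-\beta_t)\|w_t-u\|^2+\beta_t\|u\|^2-\beta_t(1-\beta_t)\|w_t\|^2\\&\le(1-\beta_t)\|w_t-u\|^2+\beta_t(\|u\|^2-\|v_t\|^2).\end{aligned}$$

Write $\ell^\lambda$ for the regularized loss. Substituting into (9) and multiplying by $t$ gives

$$t[\ell^\lambda(v_t,Z_t)-\ell^\lambda(u,Z_t)]\le\frac{3G^2}\lambda+\frac\lambda4\Big(t(t-1)\|w_t-u\|^2-t(t+1)\|w_{t+1}-u\|^2\Big).$$

The sum over $t\le m$ is at most $3mG^2/\lambda$. Let $u$ minimize the regularized risk, take expectations, and divide by $m(m+1)/2$. Since $v_t$ is independent of $Z_t$, convexity gives the bound $6G^2/(\lambda(m+1))$. □

*Proof of the claim in Remark 2.8.* Let $w=P_\eta(v,z)$ and $g=(v-w)/\eta$. Taking $u=v$ in (2) gives $\|g\|^2\le G\|g\|+G^2$, so $\|g\|\le2G$. For general $u$, inequality (2) gives

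$$\ell(v,z)-\ell(u,z)\le\eta G\|g\|+\langle g,v-u\rangle-\eta\|g\|^2+\eta G^2\le\langle g,v-u\rangle+\tfrac54\eta G^2.$$

This is (6). □

## D. Proofs of Section 2.4

*Proof of Theorem 2.9.* Put $\lambda=2G/(B\sqrt n)$, $\nu=GL/(\gamma n)$ and $F_S=\frac1n\sum_i\ell(\cdot,z_i)$. Define

$$\Phi_S(b)=\max_{w\in\mathcal W}\Big\{\langle b,w\rangle-F_S(w)-\frac\lambda2\|w\|^2\Big\}.$$

The maximizer $w_S(b)$ is unique and equals $\nabla\Phi_S(b)$. For a standard Gaussian vector $\xi\in\mathbb R^D$, set

$$\mathcal A_S=\mathbb E_\xi\,w_S(\nu\xi)=\frac1\nu\,\mathbb E_\xi[\xi\,\Phi_S(\nu\xi)].$$

The second equality is Gaussian integration by parts. We have $\sup_b|\Phi_S(b)-\Phi_{S'}(b)|\le\frac Ln\sum_i d(z_i,z_i')$, and $\mathbb E|\langle\xi,e\rangle|\le1$ for every unit vector $e$. Hence

$$G\|\mathcal A_S-\mathcal A_{S'}\|\le\gamma\sum_i d(z_i,z_i'),$$

which proves stability.

For the risk bound, subtract $\ell(0,z)$ from the loss. This makes it bounded and changes neither $w_S(b)$ nor the excess risk. Replacing one example changes the $\lambda$-strongly concave objective by a $2G/n$-Lipschitz function. It therefore moves $w_S(b)$ by at most $2G/(\lambda n)$.

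Let $u$ minimize the risk. By optimality,

$$F_S(w_S(b))-F_S(u)\le\frac{\lambda B^2}2+\langle b,w_S(b)-u\rangle.$$

Apply Lemma A.3 for each fixed $b$, average over $b=\nu\xi$, and use convexity. We obtain

$$\mathbb E\,\mathcal E_\mu(\mathcal A_S)\le\frac{2G^2}{\lambda n}+\frac{\lambda B^2}2+\nu B\sqrt D,$$

which is the stated bound. □

The next lemma underlies all of our lower bounds on the cost of stability. The coordinates $w_i$ refer to a finite orthonormal family indexed by $J$.

**Lemma D.1.** *Let $0<r\le1$, and let $\mu_\sigma$, $\sigma\in\{\pm1\}^J$, be distributions. Suppose that:*

- *for each $i\in J$, there is a point $\zeta_i$ with $\ell(w,\zeta_i)=(1-w_i)_+$;*
- *whenever $\sigma$ and $\sigma'$ differ in one coordinate, there is a coupling of $\mu_\sigma$ and $\mu_{\sigma'}$ with $\mathbb E\,d(Z,Z')^s\le r/(\gamma n)$.*

*Then, for every $(\gamma,s)$-Hölder stable algorithm, there is $\sigma$ such that*

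$$\mathbb E_{S\sim\mu_\sigma^n}\sum_{i\in J}|(\mathcal A_S)_i-r\sigma_i|\ge\frac{r|J|}2.$$

*Proof.* Put $\varphi_i(\sigma)=\mathbb E_{S\sim\mu_\sigma^n}\ell(\mathcal A_S,\zeta_i)$. Since $t\mapsto(1-t)_+$ is $1$-Lipschitz and $r\le1$,

$$\mathbb E_{S\sim\mu_\sigma^n}|(\mathcal A_S)_i-r\sigma_i|\ge|\varphi_i(\sigma)-(1-r\sigma_i)|.$$

Let $\sigma'$ be $\sigma$ with coordinate $i$ flipped. Coupling the samples point by point gives $|\varphi_i(\sigma)-\varphi_i(\sigma')|\le r$. The targets $1-r\sigma_i$ and $1-r\sigma_i'$ differ by $2r$. Thus the right sides for $\sigma$ and $\sigma'$ sum to at least $r$. Average over $\sigma$ and sum over $i$. □

We will define losses on a subset $\mathcal Z_0\subset\mathcal Z$ and extend them by

$$\ell(w,z)=\sup_{z'\in\mathcal Z_0}\big(\ell(w,z')-d(z,z')\big)_+.\tag{10}$$

If the original problem is normalized, this formula preserves its values on $\mathcal Z_0$ and defines a normalized problem on $\mathcal Z$.

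*Proof of Lemma 2.10.* Set

$$a=\min\Big\{1,\frac K{2\gamma n}\Big\},\qquad m=\Big\lfloor\min\Big\{\frac1a,\frac Dk\Big\}\Big\rfloor\ge1,\qquad r=\frac1{\sqrt{mk}}.$$

Let $\mathcal W$ be the unit ball, and index $mk$ of its coordinates by $J=[m]\times[k]$. For $j\in[m]$ and $\omega\in\{\pm1\}^k$, define

$$z_{j,\omega}=b_j+r\sum_i\omega_ix_i,\qquad\ell(w,z_{j,\omega})=\frac1{\sqrt k}\sum_i|w_{ji}-r\omega_i|.$$

Add a point $z_0$ with zero loss, and points $\zeta_{ji}$ with loss $(1-w_{ji})_+$. Choose the translations $b_j$ and the added points so that the $m$ cubes and the added points are at mutual distances at least $2$.

All these losses are convex, $1$-Lipschitz in $w$, and take values in $[0,2]$. Within a cube, (7) gives

$$|\ell(w,z_{j,\omega})-\ell(w,z_{j,\omega'})|\le\frac r{\sqrt k}\|\omega-\omega'\|_1\le\|z_{j,\omega}-z_{j,\omega'}\|.$$

Hence (10) yields a normalized problem.

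For $\sigma\in\{\pm1\}^J$ with rows $\sigma_j$, let $\mu_\sigma$ put mass $a$ at each $z_{j,\sigma_j}$ and the remaining mass at $z_0$. The unit vector $r\sigma$ has zero risk, so

$$\mathcal E_{\mu_\sigma}(w)=\frac a{\sqrt k}\sum_{j,i}|w_{ji}-r\sigma_{ji}|.$$

Flipping one sign moves mass $a$ by at most $2r/K$, at cost at most $r/(\gamma n)$. By Lemma D.1, some $\mu_\sigma$ gives expected excess risk at least

$$\frac a{\sqrt k}\cdot\frac{rmk}2=\frac{a\sqrt m}2\ge\frac1{2\sqrt2}\min\big\{\sqrt a,\ a\sqrt{D/k}\big\}.$$

Substituting the value of $a$ proves the second bound.

The first bound is the standard two-point argument. Take two points at distance $2$, with losses $1+w_1$ and $1-w_1$, and extend by (10). Give the first point probability $(1\pm\beta)/2$, where $\beta=1/(4\sqrt n)$. The excess risks are $\beta(1\pm w_1)$. The Kullback–Leibler divergence between the two sample laws is at most $3n\beta^2$, so their total variation distance is at most $1/2$. The average of the two expected excess risks is therefore at least $\beta/2$. □

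*Proof of Theorem 2.11.* The constant output $0$ has excess risk at most $1$. Theorem 2.9 gives the bound $2/\sqrt n+\sqrt D/(\gamma n)$. If $\gamma n\ge M$, Theorem 2.7 gives $\sqrt{3/n}+\sqrt{6M/(\gamma n)}$. If $\gamma n<M$, the constant output already satisfies that bound. Taking the best algorithm proves the upper bound.

For the lower bound, let $k=\min\{D,\lfloor M^2\rfloor\}$ and $\mathcal Z=\ell_1^k$. If $D=M=\infty$, take $k$ arbitrarily large. Comparison with the Euclidean norm gives $M_2(\mathcal Z)\le\sqrt k\le M$. The vectors $x_i=e_i/\sqrt k$ satisfy (7) with $K=\sqrt k$. Lemma 2.10 then gives

$$\mathfrak R_n(\gamma,D,\mathcal Z)\gtrsim\frac1{\sqrt n}+\min\Big\{1,\frac{\sqrt D}{\gamma n},\Big(\frac{\sqrt k}{\gamma n}\Big)^{1/2}\Big\}.$$

If $k=D$, the last entry of the minimum is redundant. If $k=\lfloor M^2\rfloor$, then $\sqrt k\ge M/\sqrt2$. If $D=M=\infty$, the minimum equals $1$ for large $k$. The claim follows in each case. □

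## E. Proofs of Section 2.5

*Proof of Theorem 2.14.* For 1.), fix $0<t\le1$ and $h\in\{0,t^2\}$. Let $S_h$ contain $n/2$ copies of each of the points $z^\pm=(1\mp h,\pm t)$. The vector $w=(1,h/t)$ satisfies $\langle w,z^\pm\rangle=1$. It is therefore the SVM solution provided that

$$\lambda w=\alpha_+z^++\alpha_-z^-\qquad\text{for some }\alpha_\pm\in[0,1/2].$$

For $h=0$, take $\alpha_\pm=\lambda/2$. For $h=t^2$, take $\alpha_+=\lambda(1+t^2/2)$ and $\alpha_-=\lambda t^2/2$.

The two solutions are thus $(1,0)$ and $(1,t)$. Their losses at the test point $(0,1)$ differ by $t$, while the samples are at total distance $nt^2$. Stability would require $\gamma\ge1/(nt)$ for every $t\in(0,1]$, which is impossible.

For the upper bound in 2.), we have $B=L=2$, $G=3$ and $M=1$. If $\gamma n<2$, output $0$. Otherwise apply Theorem 2.7 with $m=\lfloor\gamma n/2\rfloor$. Use (5) when $\lambda\ge m^{-1/2}$. When $\lambda<m^{-1/2}$, use (4) and the inequality $\mathcal E_\mu^\lambda\le\mathcal E_\mu+2\lambda$.

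For the lower bound, set

$$m=\lceil2\gamma n\rceil,\qquad a=\frac1{3m},\qquad r=\min\Big\{\frac1{\sqrt m},\frac1{12\lambda m}\Big\}.$$

Let $e_0,\dots,e_m$ be orthonormal. For $\sigma\in\{\pm1\}^m$, let $\mu_\sigma$ put mass $a$ at each of the $2m$ points

$$z_j^\pm=(1\mp r\sigma_j)e_0\pm e_j,$$

mass $1/3-\lambda$ at $-e_0$, and mass $\lambda$ at $0$. These points lie in $\mathcal Z$, and $w^\sigma=e_0+r\sum_j\sigma_je_j$ lies in $\mathcal W$.

Given $w$, write $b=1-w_0$ and $t_j=w_j-r\sigma_jw_0$. Then

$$\ell(w,z_j^+)+\ell(w,z_j^-)=(b-t_j)_++(b+t_j)_+=b+\max\{|b|,|t_j|\},$$

and $\ell(w,-e_0)\ge2-b$. At $w^\sigma$ we have $b=t_j=0$, and the last inequality is an equality. Hence the hinge risk of $w$ exceeds that of $w^\sigma$ by at least

$$\lambda b+a\sum_j\max\{|b|,|t_j|\}.$$

For the regularizer, convexity gives

$$\frac\lambda2\big(\|w\|^2-\|w^\sigma\|^2\big)\ge\lambda\langle w^\sigma,w-w^\sigma\rangle\ge-\lambda b-\lambda r\sum_j|w_j-r\sigma_j|.$$

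Now $|w_j-r\sigma_j|=|t_j-r\sigma_jb|\le2\max\{|b|,|t_j|\}$ and $\lambda r\le a/4$. Adding the two estimates yields

$$\mathcal E^\lambda_{\mu_\sigma}(w)\ge\frac a4\sum_j|w_j-r\sigma_j|.$$

Flipping one sign moves mass $2a$ by $2r$, at cost $4ar\le r/(\gamma n)$. Lemma D.1 applies with $\zeta_j=e_j$ and gives expected excess risk at least $amr/8=r/24$. Since $m\le\max\{1,4\gamma n\}$ and $\lambda\le1/3$, this has the stated order. □

## F. Proofs of Section 2.6

*Proof of Theorem 2.16.* If two norms agree up to distortion $\kappa$, their constants $M_2$ differ by a factor of at most $\kappa$. For $p\le2$, comparison with $\ell_2^N$ gives $M_2(\ell_p^N)\le N^{1/p-1/2}$. For $p>2$, put $p'=\min\{p,2+\log N\}$. The distortion between $\ell_p^N$ and $\ell_{p'}^N$ is at most $e$, so Lemma A.2 gives

$$M_2(\ell_p^N)\le4e\sqrt{p'}\lesssim K_{p,N}.$$

The upper bound now follows from Theorem 2.11.

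For the lower bound, we verify (7) and apply Lemma 2.10. If $p\le2$, take $k=N$ and $x_i=k^{1/2-1/p}e_i$. Hölder's inequality gives (7) with $K=k^{1/p-1/2}$.

If $p>2$, take $k=\lfloor\min\{p,\log_2(2N)\}\rfloor$. Index $2^{k-1}\le N$ coordinates by the sign vectors $\omega\in\{\pm1\}^k$ with $\omega_1=1$, and put $x_i(\omega)=\omega_i/\sqrt k$. Then

$$\Big\|\sum_i t_ix_i\Big\|_p\ge\Big\|\sum_i t_ix_i\Big\|_\infty=\frac{\|t\|_1}{\sqrt k},\qquad\|x_i\|_p=\frac{2^{(k-1)/p}}{\sqrt k}\le\frac2{\sqrt k}.$$

Thus (7) holds with $K=\sqrt k/2\gtrsim K_{p,N}$.

Part 1.) and the positive statement in 2.) follow from Theorem 2.7, Lemma A.2 and the bound $M_1(\ell_\infty)\le1$.

For the negative statement, let $\mathcal W$ be the unit ball of $\ell_2$. For every $k$, the constructions above give vectors $x_1^{(k)},\dots,x_k^{(k)}\in\ell_p$ that satisfy the second condition in (7) and have norm $k^{1/2-1/(2s_p)}$. For $\sigma\in\{\pm1\}^k$, define

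$$z_{k,\sigma}=b_k+\frac1{\sqrt k}\sum_{i\le k}\sigma_ix_i^{(k)},\qquad\ell(w,z_{k,\sigma})=\frac1{\sqrt k}\sum_{i\le k}\Big|w_i-\frac{\sigma_i}{\sqrt k}\Big|.$$

Add points $\zeta_i$, $i\ge1$, with loss $(1-w_i)_+$. Place the cubes and these points at mutual distances at least $2$. As in the proof of Lemma 2.10, formula (10) yields a normalized problem. It does not depend on $n$, $\gamma$ or $s$.

Adjacent vertices of the $k$-th cube are at distance $2k^{-1/(2s_p)}$. Given $n$, $\gamma$ and $s>s_p$, choose $k$ so large that

$$\big(2k^{-1/(2s_p)}\big)^s\le\frac{k^{-1/2}}{\gamma n}.$$

Apply Lemma D.1 with $r=k^{-1/2}$ and with $\mu_\sigma$ the point mass at $z_{k,\sigma}$. The optimal risk is zero, so for some $\sigma$,

$$\mathbb E\,\mathcal E_{\mu_\sigma}(\mathcal A_S)\ge\frac1{\sqrt k}\cdot\frac{rk}2=\frac12.\qquad\square$$
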